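\documentclass[10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Subsampled Point-to-Subspace Proximity Tests:\\ A Proof by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Events in streamed sensor data can be detected by asking whether a vector of readings is close, in the supremum norm, to a subspace of dimension $r$. Mare\v{c}ek, Maroulis, Kalogeraki, and Gunopulos showed that a random sample of the coordinates suffices for this test, with a one-sided error and a sample size independent of the ambient dimension. Their proof rests on the $\epsilon$-net theorem. Other known arguments rest on the fact that a few constraints determine the optimum of a convex program. We give a proof that needs neither. It is one induction on the sample size, and its geometric content is that a segment entering a slab meets a wall of the slab. If every point of the subspace fails to fit an $\epsilon$-fraction of the readings, the proof shows that $\frac{2}{\epsilon}(\ln\frac1\delta+r\ln\frac4\epsilon)$ samples reveal the event with probability at least $1-\delta$. This implies the original bound.
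\end{abstract}

\section{Introduction}

A network of sensors can produce far more readings than one can afford to inspect in real time. In the traffic application of Mare\v{c}ek et al.~\cite{MMKG}, for instance, one day of data is a vector with almost $300{,}000$ coordinates. They model normal behaviour by a subspace of small dimension $r$, and report an event when no point of the subspace fits a random sample of the readings. Their main result \cite[Theorem 1]{MMKG} says that this test never raises a false alarm, and that
\begin{equation}\label{eq:old}
O\left(\frac1\epsilon\log\frac1\delta+\frac{r\log r}{\epsilon}\log\frac{r\log r}{\epsilon}\right)
\end{equation}
samples detect, with probability $1-\delta$, an event that affects an $\epsilon$-fraction of the coordinates.

The challenge is that one sample has to rule out infinitely many candidate fits. The known proofs first reduce these to a short list, and then estimate probabilities over the list. In \cite{MMKG}, this takes Radon's theorem, the Sauer--Shelah lemma, and the $\epsilon$-net theorem, whose own proof uses double sampling. The shortest alternative we know of has four steps: (1) attach a canonical point to each small set of constraints; (2) prove that one of these points is feasible whenever the sample is; (3) take a union bound over the sets; and (4) estimate the resulting binomial sum and solve for the sample size.

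We avoid the list by proving a statement about all affine subspaces of the coefficient space at once. Take \emph{any} fit that has survived so far, and draw one more coordinate. If some fit survives the draw, then either the chosen one does, or there is a survivor on a wall of the new constraint. The first case has probability at most $1-\epsilon$. The second is the same problem in a lower dimension.

This paper contributes:
\begin{itemize}
\item a \emph{complete proof} of the main theorem of \cite{MMKG} by this induction, with no auxiliary lemma, no optimisation, and no assumption of general position;
\item an \emph{explicit sample size}, read off directly from the induction, which has $r\log(1/\epsilon)$ in place of the term $r\log r\cdot\log(r\log r/\epsilon)$ of \eqref{eq:old};
\item as a supplement, a short proof of the \emph{$\epsilon$-net property} that \cite{MMKG} obtains along the way. The main proof does not use it.
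\end{itemize}

\section{An Approach}

\subsection{A Model}

We are given a matrix $R\in\R^{r\times n}$, whose rows span the normal behaviour, a vector of readings $x\in\R^n$, and a tolerance $\Delta\ge0$. For coefficients $c\in\R^r$, the residual at coordinate $i$ is the affine function
\[
g_i(c):=x_i-(cR)_i .
\]
The distance from $x$ to the row space of $R$ is
\[
D:=\min_{c\in\R^r}\max_i|g_i(c)|,
\]
where the minimum is attained because the row space is a closed subset of $\R^n$. We say that $c$ \emph{violates} coordinate $i$ if $|g_i(c)|>\Delta$. For $\epsilon\in(0,1]$, we say that $x$ is \emph{$\epsilon$-far} if every $c\in\R^r$ violates at least $\epsilon n$ coordinates.

\subsection{Slabs, Walls, and Flats}

Coordinate $i$ defines a convex \emph{slab} $K_i$ and two \emph{walls} $H_i^+,H_i^-\subseteq K_i$:
\begin{align*}
K_i&:=\{c\in\R^r : |g_i(c)|\le\Delta\},\\
H_i^\pm&:=\{c\in\R^r : g_i(c)=\pm\Delta\}.
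\end{align*}
A \emph{flat} is a non-empty affine subspace of $\R^r$. If a wall $H$ does not contain a flat $F$, then $F\cap H$ is empty or is a flat of dimension $\dim F-1$. This remains true when $\Delta=0$ or a column of $R$ vanishes, so these cases need no separate treatment.

\section{The Algorithm}

Algorithm~\ref{alg:test} is the tester of \cite{MMKG}. It keeps $s$ random constraints of the linear system $|g_i(c)|\le\Delta$, $i=1,\dots,n$, and checks whether they have a common solution. How $R$ was estimated plays no role in the guarantee.

\begin{algorithm}[t]
\caption{The subsampled proximity tester of \cite{MMKG}}
\label{alg:test}
\begin{algorithmic}[1]
\item[] \textbf{Input}: $R\in\R^{r\times n}$, $x\in\R^n$, $\Delta\ge0$, sample size $s$
\STATE draw $i_1,\dots,i_s\in\{1,\dots,n\}$ independently and uniformly
\STATE let $P_s:=K_{i_1}\cap\dots\cap K_{i_s}$
\STATE \textbf{accept} if $P_s\ne\emptyset$; otherwise \textbf{reject} (report an event)
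\end{algorithmic}
\end{algorithm}

\section{An Analysis}
\label{sec:analysis}

Informally, each sample multiplies our bound on the probability of missing an event by $1-\epsilon/2$, and each dimension multiplies it by $4/\epsilon$. The precise statement is as follows.

\begin{thm}\label{thm:main}
(i) If $D\le\Delta$, then Algorithm~\ref{alg:test} always accepts.
(ii) If $x$ is $\epsilon$-far, then Algorithm~\ref{alg:test} accepts with probability at most $(4/\epsilon)^r(1-\epsilon/2)^s$. In particular, for any $\delta\in(0,1)$, it rejects with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:new}
s\ge\frac2\epsilon\left(\ln\frac1\delta+r\ln\frac4\epsilon\right).
\end{equation}
\end{thm}

\begin{proof}
For (i), a point $c$ attaining $D$ lies in every slab.

For (ii), put $P_0:=\R^r$. We show by induction on $s$ that every flat $F$ satisfies
\begin{equation}\label{eq:ind}
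\Pr[P_s\cap F\ne\emptyset]\le(4/\epsilon)^{\dim F}(1-\epsilon/2)^s .
\end{equation}
For $s=0$, the right-hand side is at least $1$. Assume \eqref{eq:ind} for some $s$ and all flats. Fix $F$, and let $b$ be the right-hand side of \eqref{eq:ind}.

Whenever $P_s\cap F\ne\emptyset$, pick any point $c$ in it, as a function of $i_1,\dots,i_s$ only. Then draw $i:=i_{s+1}$. If $P_{s+1}\cap F$ contains a point $c'$, at least one of two events occurs:
\begin{itemize}
\item[(A)] $P_s\cap F\ne\emptyset$ and $c\in K_i$;
\item[(B)] $P_s$ meets $F\cap H$ for a wall $H$ of $K_i$ with $F\not\subseteq H$.
\end{itemize}
Indeed, if $c\notin K_i$, then $|g_i(c)|>\Delta\ge|g_i(c')|$, so the segment from $c$ to $c'$ meets a wall $H$ of $K_i$. The segment lies in the convex set $P_s\cap F$, and $c\in F\setminus H$. This gives (B).

To bound (A), condition on $i_1,\dots,i_s$. This fixes $c$, which violates at least $\epsilon n$ coordinates. Hence
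\[
\Pr[\mathrm A]\le(1-\epsilon)\Pr[P_s\cap F\neq\emptyset]\le(1-\epsilon)\,b .
\]

To bound (B), condition on $i$ instead. This leaves the distribution of $P_s$ unchanged and fixes the sets $F\cap H$ in (B). There are at most two of them, each empty or a flat of dimension $\dim F-1$. By \eqref{eq:ind},
\[
\Pr[\mathrm B]\le2\cdot(\epsilon/4)\,b .
\]

The two bounds add up to $(1-\epsilon/2)\,b$, which completes the induction. Finally, take $F=\R^r$. The probability of acceptance is at most $(4/\epsilon)^r(1-\epsilon/2)^s\le(4/\epsilon)^re^{-\epsilon s/2}$, and this is at most $\delta$ under \eqref{eq:new}.
\end{proof}

We now check that Theorem~\ref{thm:main} has the full strength of \cite[Theorem 1]{MMKG}, and note two slips in the wording there.

\paragraph{The sample size}
Let $\rho:=\max\{2,r\log_2r\}$, which is the usual reading of $r\log r$ in \eqref{eq:old} and differs from it only for $r=1$. Since $r\le\rho$ and $4/\epsilon\le(\rho/\epsilon)^2$, we have $r\ln(4/\epsilon)\le2\rho\ln(\rho/\epsilon)$. So the threshold in \eqref{eq:new} is within \eqref{eq:old}.

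\paragraph{The hypothesis}
The wording in \cite{MMKG} can be read as requiring the same $\epsilon n$ coordinates to be violated by every $c$. We allow the coordinates to depend on $c$, which covers both readings.

\paragraph{The sampling}
The theorem in \cite{MMKG} uses independent samples, while its pseudocode draws a uniform subset of size $s\le n$. Our bound holds for both. Pad the set $\{i_1,\dots,i_s\}$ to size $s$ with unused indices chosen uniformly at random. By symmetry, the result is a uniform $s$-subset, and extra constraints cannot turn a rejection into an acceptance.

\paragraph{The wording}
Part (ii) in \cite{MMKG} is printed with ``inside'' in its conclusion. Both the discussion before it and its proof concern reporting the point as outside, which is what we prove. The hypothesis is printed with $|g_i(c)|\ge\Delta$, but the inequality has to be strict. To see this, let $\Delta=1$, $R=(1,0,\dots,0)$, and $x=(0,2,1,\dots,1)$. Then $D=2$, and $n-1$ residuals are at least $\Delta$ for every $c$. Yet the tester rejects only if it draws the second coordinate, which has probability at most $s/n$. Under the weak inequality, Theorem~\ref{thm:main} still applies to the tester run with any tolerance $\Delta'\in[0,\Delta)$, with the same sample size.

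\medskip
The proof in \cite{MMKG} passes through a further fact, which is not part of the statement of its theorem: the sample is an $\epsilon$-net for the sets of violated coordinates. This is of interest when one wants to use a fit found by the tester. It, too, has a short direct proof, which we give in the Appendix.

\begin{thm}\label{thm:net}
Let $x\in\R^n$ be arbitrary, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and $s\ge\frac3\epsilon(\ln\frac1\delta+r\ln\frac6\epsilon)$. With probability at least $1-\delta$, every $c\in P_s$ violates fewer than $\epsilon n$ coordinates.
\end{thm}

\section{Related work}

The route taken in \cite{MMKG} goes back to Vapnik and Chervonenkis \cite{VC} and to Haussler and Welzl \cite{HW}; see also \cite{BEHW}. The same route has since been used for bias detection \cite{MM}.

A second line of work uses the fact that a few constraints, called a basis, determine an optimum. It includes sample compression in learning theory \cite{LW,FW}, abstract combinatorial programs in property testing \cite{CS}, and the scenario approach in control \cite{CC}. This is the four-step argument of the introduction, and it is the earlier work closest to ours. Abdalla, Vershynin, and Zou \cite[Lemma 3.7]{AVZ} give a recent self-contained version for random linear constraints, using minimum-norm points, active constraints, and a perturbation argument. The two arguments are related: unrolling the recursion behind \eqref{eq:ind} gives $\sum_{k\le r}2^k\binom sk(1-\epsilon)^{s-k}$, which has the form of a compression bound. The simplification is that the point $c$ in our proof is arbitrary. No basis has to be defined or shown to exist, and the sum never has to be formed or estimated.

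A finer use of bases removes the factor $\log(1/\epsilon)$. Examples are the sampling lemma of G\"artner and Welzl \cite{GW}, the testers of Epstein and Silwal \cite{ES}, the binomial-tail bounds of Campi and Garatti \cite{CG} and Calafiore \cite{Cal}, and the analysis of stable compression schemes \cite{BHMZ}. Hayakawa, Lyons, and Oberhauser \cite[Proposition 10]{HLO} derive a recursion in the sample size for the related problem of random convex hulls, again from the few samples that determine a nearest point. Accordingly, we claim neither novelty nor optimality for the order of \eqref{eq:new}. Our contribution is the proof.

Two ideas in that proof are borrowed. Passing to the boundary of a violated constraint is the key step of Seidel's algorithm for linear programming \cite{Seidel}, where it is applied to an optimum and yields a recursion for the running time. Removing one hyperplane and restricting to it is the classical way of counting the cells of an arrangement; see, e.g., \cite{Cover}. We apply these ideas directly to the probability of feasibility.

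In the Appendix, Step 2 is that classical count. Step 1 compares restrictions to a random sample with one position left out, a device familiar from one-inclusion graphs \cite{HLW} and Haussler's packing bound \cite{Haussler}. Hanneke and Shaeiri \cite{HS} also use the expected number of distinct restrictions to measure the size of a class.

\section{Conclusions}

The guarantee for the subsampled proximity tester follows from convexity and the independence of the samples, once it is stated for all flats. The resulting induction gives explicit constants and covers degenerate instances without extra work. It uses the uniform distribution only to ensure that each fixed $c$ violates the next coordinate with probability at least $\epsilon$. It therefore applies unchanged when sensors are sampled independently from any other fixed distribution, with violations weighted by that distribution.

\appendix[Proof of the $\epsilon$-Net Property]

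Here we prove Theorem~\ref{thm:net}, which is not needed for Theorem~\ref{thm:main}. Call $c\in\R^r$ \emph{bad} if it violates at least $\epsilon n$ coordinates. We have to show that $P_s$ contains a bad point with probability at most $\delta$.

The \emph{word} of $c$ is the string in $\{-,0,+\}^s$ whose $j$-th letter records which of the ranges
\begin{equation}\label{eq:ranges}
(-\infty,-\Delta),\qquad[-\Delta,\Delta],\qquad(\Delta,\infty)
\end{equation}
contains $g_{i_j}(c)$. For $0\le j\le s$, let $N_j$ be the number of distinct words that belong to bad points and begin with $j$ zeros. Then $N_s=1$ if $P_s$ contains a bad point, and $N_s=0$ otherwise. The proof has three steps.

\medskip\noindent\emph{Step 1: $\E N_{j-1}\ge(1+\epsilon)\,\E N_j$ for $1\le j\le s$.}
Fix all the sampled indices except $i_j$. Take the bad points whose words begin with $j-1$ zeros, and erase the $j$-th letter of their words. Let $M$ be the number of distinct shortened words obtained, and choose one bad point for each. Neither $M$ nor the chosen points depend on $i_j$.

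A word counted by $N_j$ is determined by its shortened form, so $N_j\le M$. The chosen points that violate $i_j$ have distinct words, all counted by $N_{j-1}$ and none by $N_j$. Each chosen point violates $i_j$ with probability at least $\epsilon$. Taking expectations over $i_j$ therefore gives
\[
\E_{i_j}[N_{j-1}-N_j]\ge\epsilon M\ge\epsilon\,\E_{i_j}[N_j].
\]
Averaging over the other indices proves the claim.

\medskip\noindent\emph{Step 2: $N_0\le(6/\epsilon)^r(1+\epsilon/3)^s$.}
Fix the sample. For a flat $F$, let $W_j(F)$ be the number of distinct prefixes of length $j$ among the words of points of $F$. We show by induction on $j$ that
\begin{equation}\label{eq:words}
W_j(F)\le(6/\epsilon)^{\dim F}(1+\epsilon/3)^j .
\end{equation}
We have $W_0(F)=1$. For the inductive step, let $i:=i_{j+1}$. If $g_i$ is constant on $F$, then $W_{j+1}(F)=W_j(F)$. Otherwise, both $F\cap H_i^\pm$ are flats of dimension $\dim F-1$. The points of $F$ with a given prefix of length $j$ form a convex set $C$, so $g_i(C)$ is an interval. If this interval meets $k$ of the ranges \eqref{eq:ranges}, then the prefix has $k$ extensions by one letter, and $C$ meets $H_i^\sigma$ for at least $k-1$ of the signs $\sigma\in\{-,+\}$. Summing over the prefixes,
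\[
W_{j+1}(F)\le W_j(F)+W_j(F\cap H_i^-)+W_j(F\cap H_i^+).
\]
This is at most $1+2\cdot\epsilon/6$ times the right-hand side of \eqref{eq:words}, which completes the induction. The claim follows from $N_0\le W_s(\R^r)$.

\medskip\noindent\emph{Step 3: Conclusion.}
Since $\epsilon\le1$, we have $1+\epsilon/3\le(1+\epsilon)(1-\epsilon/3)$. By Steps 1 and 2, the probability that $P_s$ contains a bad point is
\[
\E N_s\le\frac{\E N_0}{(1+\epsilon)^s}\le\left(\frac6\epsilon\right)^r\left(1-\frac\epsilon3\right)^s\le\left(\frac6\epsilon\right)^re^{-\epsilon s/3}.
\]
This is at most $\delta$ for $s\ge\frac3\epsilon(\ln\frac1\delta+r\ln\frac6\epsilon)$. \hfill$\square$

\end{document}
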